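# Cautious Reinforcement Learning at the Minimax Rate via Curvature in the Dual Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes with $S$ states, $A$ actions and effective horizon $H$, in which the return is penalized by a convex function of the occupancy measure. Zhang, Bedi, Wang and Koppel (2020) showed that $\tilde O(SAH^4L^2/\epsilon^2)$ simulator calls suffice when the objective is $L$-Lipschitz. We determine the minimax sample complexity in terms of a growth constant $\mu$ and a smoothness constant $\beta$ of the objective. It is
$$\tilde\Theta\Big(\frac{SH^2}{\epsilon}\Big(\frac{AL^2}{\mu}+\beta\Big)\Big).$$
Every Lipschitz convex penalty has admissible constants, and in the worst case the bound is $\tilde O(SAH^3L^2/\epsilon^2)$. Growth alone removes the factor $A$ from the $\epsilon^{-2}$ term, even for nonsmooth penalties. Growth and smoothness together give the rate $\epsilon^{-1}$. One restarted stochastic primal-dual method attains the whole family of rates, with no burn-in term and no mixing assumption.

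## 1 Introduction

Many requirements on a reinforcement learning (RL) agent concern where it spends its time: it should limit its exposure to danger, or stay near demonstrated behavior. Zhang et al. (2020) model such requirements by a *caution* function, a penalty on the occupancy measure in the dual linear program of a Markov decision process (MDP). Their main result (Theorems 5.3 and 5.4 there) treats a convex caution with weight $c$ and subgradients bounded by $\sigma$. With $L=1+c\sigma$, it reaches accuracy $\epsilon$ from
$$O\big(SA\log(SA)\,H^4L^2/\epsilon^2\big)\tag{1.1}$$
sampled transitions. The method builds on primal-dual algorithms for risk-neutral MDPs (Chen and Wang, 2016).

For linear objectives the optimal rate is $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Agarwal et al., 2020). Zurek and Chen (2026) sharpen this to absolute constants for oblivious sampling. Analogous results hold for constrained MDPs (Vaswani et al., 2022) and for linear scalarizations of several rewards (Wang, 2026).

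For general concave utilities, the guarantees we know of in unknown environments scale as $\epsilon^{-2}$ or worse (Hazan et al., 2019; Moreno et al., 2025; Lin et al., 2026). Faster rates are known in related settings. Tiapkin et al. (2023) obtain $\epsilon^{-1}$ for trajectory entropy, but $\epsilon^{-2}$ for the entropy of the occupancy measure; see also Liu (2026) on KL-regularized RL. Fatkhullin et al. (2024) exploit hidden strong convexity when stochastic gradients in the original variable are supplied.

In this paper we determine how the curvature of the caution governs the number of transitions needed. Specifically, we:

- describe curvature by two constants, $\mu$ and $\beta$, defined for every problem covered by (1.1) (Sec. 3);
- give a restarted primal-dual method that splits its samples between sweeps over all pairs and draws from the current occupancy estimate (Sec. 4);
- prove upper and lower bounds that match, up to logarithms, jointly in $S,A,H,L,\mu,\beta$ and $\epsilon$ (Sec. 5).

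For constant $L$, the four extreme cases are as follows.

| | no smoothness | constant $\beta$ |
|---|---|---|
| **no growth** | $SAH^3/\epsilon^2$ | $SAH^3/\epsilon^2$ |
| **constant $\mu$** | $SAH^2/\epsilon+SH^3/\epsilon^2$ | $SAH^2/\epsilon$ |

Growth sets the cost of comparing actions. Smoothness sets the cost of calibrating the occupancy of the chosen policy, and that cost has no factor $A$. To our knowledge this decomposition is new.

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with $S$ states, $A$ actions and $H=(1-\gamma)^{-1}$. The initial distribution $\xi$ is known. A query $(s,a)$ to the generative model returns a next state from $P(\cdot|s,a)$ and a reward $\hat r\in[0,1]$ with mean $r(s,a)$.

Let $\Delta$ be the probability simplex on $\mathcal S\times\mathcal A$. A stationary policy $\pi$ has normalized occupancy
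$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad s_0\sim\xi .$$
For $d\in\Delta$, write $d(s)=\sum_ad(s,a)$ and $\pi_d(a|s)=d(s,a)/d(s)$, taken uniform if $d(s)=0$. Functions of the state are also regarded as functions of $(s,a)$, and products of vectors are entrywise. We put $\|f\|_d^2=\langle d,f^2\rangle$ and use the Hellinger distance $h(d,d')=\|\sqrt d-\sqrt{d'}\|_2$. It satisfies $h^2\le\|d-d'\|_1\le2$.

### 2.2 Bellman Equation and Duality

Let $\tilde P(\cdot|s,a)=\gamma P(\cdot|s,a)+(1-\gamma)\xi$. One query suffices to sample from $\tilde P$. For $v\in\mathbb R^{\mathcal S}$ define $(Bv)(s,a)=\sum_{s'}\tilde P(s'|s,a)v(s')-v(s)$. With $(s,a)\sim d$ and $s'\sim\tilde P(\cdot|s,a)$, set
$$b_d(v)=\mathbb E[v(s')-v(s)]=\langle d,Bv\rangle,\qquad \mathcal E_d(v)=\mathbb E[(v(s')-v(s))^2].$$
The occupancies of policies form the polytope $\Lambda=\{d\in\Delta:b_d\equiv0\}$ (Puterman, 1994, Sec. 6.9). If $V$ is the discounted value of $\pi$ for a reward vector $f$, then $\|V\|_\infty\le H\|f\|_\infty$, and the Bellman equation reads
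$$\sum_a\pi(a|s)\,(f+BV)(s,a)=\langle d^\pi,f\rangle\qquad\text{for all }s.\tag{2.1}$$

## 3 Caution-Sensitive Policy Optimization

### 3.1 Problem Formulation

Following Zhang et al. (2020), we maximize $J(\pi)=\langle\lambda^\pi,r\rangle-c\rho(\lambda^\pi)$, where $\lambda^\pi=Hd^\pi$. We keep their oracle model.

**Assumption 3.1.** The caution $\rho$ is convex on $H\Delta$. At any point of this set, an oracle returns a random vector $\hat u$ with $\|\hat u\|_\infty\le\sigma$ whose mean is a subgradient.

In normalized form, $J(\pi)=HF(d^\pi)$, where
$$F(d)=\langle d,r\rangle-\tfrac cH\rho(Hd),\qquad F^*=\max_\Lambda F.\tag{3.1}$$
At each $d\in\Delta$, the concave function $F$ has a supergradient $g(d)$ with $\|g(d)\|_\infty\le L:=1+c\sigma$.

Call $\psi:\mathcal S\to[-1,1]$ a *tilt of $d$* if $\langle d,\psi\rangle=0$. Then $d(1\pm\psi)\in\Delta$. Fix a tolerance $\delta\ge0$. The problem has **$\mu$-growth** if some maximizer $d^*\in\Lambda$ satisfies
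$$\mu\,h^2(d,d^*)\le F^*-F(d)+\delta\qquad\text{for all }d\in\Lambda.\tag{3.2}$$
It is **$\beta$-smooth** if, for all $d\in\Delta$ and all tilts $\psi$ of $d$,
$$2F(d)-F(d(1+\psi))-F(d(1-\psi))\le\beta\|\psi\|_d^2+\delta.\tag{3.3}$$
Growth is required only on $\Lambda$ and around one point. Smoothness is required only for reweightings of the states. Using a tolerance to treat nonsmooth functions as smooth is an idea of Devolder et al. (2014).

### 3.2 Examples of Curvature

**Example 3.1 (Arbitrary convex caution).** For $\delta>0$, (3.2) always holds with $\mu=\delta/2$. The left side of (3.3) is at most $2L\|\psi\|_d$, so (3.3) always holds with $\beta=L^2/\delta$. Both conditions survive decreasing $\mu$ or increasing $\beta$. Hence valid constants can always be clipped to the range
$$0<\delta\le L,\qquad \delta/2\le\mu\le L\le\beta\le L^2/\delta.\tag{3.4}$$

**Example 3.2 (Peak risk).** If $\rho$ is a maximum of finitely many linear functions, then $F$ is piecewise linear. If its maximizer on the polytope $\Lambda$ is unique, then $F^*-F(d)\ge\mu\|d-d^*\|_1$ on $\Lambda$ for some $\mu>0$. Thus (3.2) holds with zero tolerance, although $F$ is nonsmooth.

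**Example 3.3 (Divergence from a prior).** Subtracting $\tau\,\mathrm{KL}(d\|q)$ from any concave objective gives $\tau/2$-growth and adds at most $2\tau$ to $\beta$ (Appendix D).

## 4 Restarted Stochastic Primal-Dual Method

We work with the Lagrangian $F(d)+b_d(v)$. Let $\kappa\le1/16$ be a small absolute constant, fixed in Appendix C. Set
$$R=H\beta,\quad \mathcal V=[-2R,2R]^{\mathcal S},\quad \iota=\log\frac{8SAHL}{\delta},\quad \theta=\frac\kappa R,\quad \eta=\frac{\kappa\delta}{8HL^2},\quad \nu=\frac{\delta}{2L},$$
$$n=\Big\lceil\frac{\iota}{\kappa\eta\mu}\Big\rceil,\qquad M=\Big\lceil\frac{S\iota}{n\theta\delta}\Big\rceil,\qquad K=\Big\lceil\log_2\frac{7R}\delta\Big\rceil .$$
By (3.4), $R\ge HL$ and $8\eta\le\theta$.

**Algorithm 1 (Restarted cautious RL).** Start with $p$ uniform and $z=0$. Run the following stage $K$ times, then output $p$ and $\hat\pi=\pi_p$.

1. Set $d_1=(1-\nu)p+\nu\mathbf 1/(SA)$, $y=z$ and $\Sigma=\mathrm{Id}$.
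2. For $t=1,\dots,n$:
   - *Primal steps.* Repeat $M$ times: draw $(s,a)\sim d_t$ and $s'\sim\tilde P(\cdot|s,a)$, put $\varphi=\mathbf e_{s'}-\mathbf e_s$, and update
   $$\Sigma\leftarrow\Sigma+\varphi\varphi^\top,\qquad y\leftarrow\arg\min_{v\in\mathcal V}\big\{(1+2\theta\langle\varphi,y-z\rangle)\langle\varphi,v\rangle+\theta(v-y)^\top\Sigma(v-y)\big\}.$$
   Let $v_t$ be the average of the $M$ values held by $y$ just before these draws.
   - *Dual step.* Get $\hat u$ from the oracle at $Hd_t$. For every $(s,a)$, draw a fresh $\hat r$ and $s'\sim\tilde P(\cdot|s,a)$, and put
   $$x_t(s,a)=\eta\big(\hat r-c\hat u(s,a)+v_t(s')-v_t(s)\big).$$
   Let $d_{t+1}\in\Delta$ be proportional to $d_t/(1-x_t)$.
3. Replace $(p,z)$ by $p^+=\frac1n\sum_{t\le n}d_t$ and $z^+=\frac1n\sum_{t\le n}v_t$.

The dual step is well defined because $|x_t|\le5\eta R\le1/2$. The primal step stores an $S\times S$ matrix and solves a box-constrained quadratic program.

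The components have known origins. The primal update is the online Newton step (Hazan et al., 2007), applied to a proximal Lagrangian in the spirit of Rockafellar (1976). The dual update is a variant of the product rule of Cesa-Bianchi et al. (2007). Restarting under a growth condition follows Juditsky and Nesterov (2014). The new part is the analysis, which shows that restarts localize both variables in a geometry defined by the unknown kernel.

## 5 Convergence Analysis

### 5.1 The Upper Bound

We first bound a Lagrange multiplier.

**Lemma 5.1.** There is $v^*$ with $\|v^*\|_\infty\le HL$ and $Bv^*\le2L$ such that
$$G(d):=F^*-F(d)-b_d(v^*)\ge0\qquad\text{for all }d\in\Delta.$$

The proof is in Appendix A. We measure infeasibility and total error by
$$I(d)=\max_{\|w\|_\infty\le R}\big\{b_d(w)-\mathcal E_d(w)/R\big\},\qquad \Phi(d)=G(d)+I(d)+\delta.$$
The function $I$ is convex, nonnegative and zero on $\Lambda$. It is a quadratic analogue of the rate function of Donsker and Varadhan (1975).

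**Theorem 5.2 (Convergence of the gap).** Under Assumption 3.1 and (3.2)–(3.4), the output of Algorithm 1 satisfies $\mathbb E\,\Phi(p)=O(\delta)$.

The proof is in Appendix C. A small gap yields a good policy, which gives our main result.

**Theorem 5.3 (Convergence to optimal policies).** There is an absolute constant $C_\star\ge1$ with the following property. Let $\delta=\epsilon/(C_\star H)$, and suppose that Assumption 3.1 and (3.2)–(3.4) hold. Then $\mathbb E[\max_\pi J(\pi)-J(\hat\pi)]\le\epsilon$, and Algorithm 1 uses
$$T=O\Big(\frac{SH^2}{\epsilon}\Big(\frac{AL^2}{\mu}+\beta\Big)\iota^2\Big)\tag{5.1}$$
transitions. In particular, Assumption 3.1 alone gives $T=O(SAH^3L^2\iota^2/\epsilon^2)$ for all $\epsilon\in(0,HL]$.

Zhang et al. bound the objective and the $\ell_1$ flow residual of their dual iterate, and those bounds imply that the induced policy is $2\epsilon$-optimal. We prove the policy guarantee directly and do not claim their residual bound.

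**Corollary 5.4 (Removing the factor $A$).** Under Assumption 3.1, take $\mu=A\delta$ and $\beta=L^2/\delta$, so that
$$T=O(SH^3L^2\iota^2/\epsilon^2).$$
The expected error is at most $\epsilon$ in each of the following cases:

1. the problem has $\mu_0$-growth with zero tolerance, and $\epsilon\le H\min\{\mu_0,L\}/A$;
2. the optimal occupancy is unique, and $\epsilon$ is below a threshold depending on the instance.

Up to logarithms, this improves (1.1) by the factor $AH$ without any smoothness.

**Corollary 5.5 (Caution with a KL term).** Let the penalty be $c\rho(\lambda)+c'\,\mathrm{KL}(\lambda/H\,\|\,q)$, where $\rho$ satisfies Assumption 3.1 and $q>0$. Put $L_0=1+c\sigma$ and $\tau=c'/H$. For $0<\epsilon\le c'$, expected error $\epsilon$ is attained with
$$\tilde O\Big(\frac{SAH^3(L_0+\tau)^2}{c'\epsilon}+\frac{SH^3L_0^2}{\epsilon^2}\Big)$$
transitions, where the hidden logarithms include $\log(1/\min q)$. If $\rho=0$, the second term is absent and $\mathbb E\,\mathrm{KL}(d^{\hat\pi}\|d^*)\le\epsilon/c'$.

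Corollary 5.5 of Zhang et al. uses order $\epsilon^{-2}$ samples for the corresponding KL bound. Appendix D proves Theorem 5.3 and both corollaries.

### 5.2 A Matching Lower Bound

**Theorem 5.6 (Both terms are necessary).** There is an absolute constant $c_0>0$ with the following property. Let $S$ be a multiple of 3, let $A$ be even, and let
$$\gamma\ge\tfrac12,\qquad L\ge2,\qquad \mu\le c_0L,\qquad\beta\ge L,\qquad 0<\epsilon/H\le c_0\min\{\mu,L^2/\beta\}.$$
Consider the instances that satisfy Assumption 3.1 with $1+c\sigma\le L$, and (3.2)–(3.3) with zero tolerance. Suppose an algorithm makes at most $T$ adaptive queries and returns a stationary policy with expected error at most $\epsilon$ on each of them. Then
$$T\ge c_0\frac{SH^2}{\epsilon}\Big(\frac{AL^2}{\mu}+\beta\Big).$$
This holds even if $\rho$ is known, $r=0$ and $\xi$ is uniform.

The proof is in Appendix E. So (5.1) is tight up to $O(\iota^2)$ on this range. In particular, neither growth nor smoothness alone permits a minimax rate faster than $\epsilon^{-2}$.

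## 6 Conclusions

The sample complexity of convex cautious RL is the sum of a term governed by growth and a term governed by smoothness. Only the first is proportional to the number of actions. Our method takes valid values of $\mu$ and $\beta$ as input. Adapting to an unknown $\mu$, removing the logarithms and making the primal step cheaper are left open.

# Supplementary Material

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $\kappa$.

## A Proof of Lemma 5.1

The function $x\mapsto\inf_{d\in\Delta}\{F(d)+\langle g(d),x-d\rangle\}$ is a finite concave extension of $F$ to $\mathbb R^{\mathcal S\times\mathcal A}$. It is $L$-Lipschitz in $\ell_1$. By first-order optimality it has a supergradient $g^*$ at $d^*$ such that $d^*$ maximizes $\langle g^*,\cdot\rangle$ on $\Lambda$. Necessarily $\|g^*\|_\infty\le L$.

Let $v^*$ be the optimal value function for the reward $g^*$. Then $\|v^*\|_\infty\le HL$ and $(1-\gamma)\langle\xi,v^*\rangle=\langle g^*,d^*\rangle$. The Bellman optimality equation gives $g^*+Bv^*\le\langle g^*,d^*\rangle$ entrywise. Hence $Bv^*\le2L$, and for $d\in\Delta$,
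$$F(d)+b_d(v^*)\le F^*+\langle g^*,d-d^*\rangle+\langle d,Bv^*\rangle\le F^*.\qquad\blacksquare$$

## B Two Lemmas on Nearly Feasible Distributions

Using $\pm w/t$ in the definition of $I$ gives
$$|b_d(w)|\le t\,I(d)+\frac{\mathcal E_d(w)}{tR}\qquad\text{whenever }t>0\text{ and }\|w\|_\infty\le tR.\tag{B.1}$$

Part (a) of the next lemma extends the total variance bound (Azar et al., 2013; a one-sided form appears in Wang, 2026) to infeasible $d$. Part (b) lets us exploit the self-bounding property of smooth nonnegative functions (cf. Srebro et al., 2010).

**Lemma B.1.** Let $d\in\Delta$.

(a) $\mathcal E_d(v^*)\le16HL^2+576R\,I(d)$.

(b) Let $\|w\|_\infty\le3R$. If $-\langle d,\psi Bw\rangle\le\Gamma+2\beta\|\psi\|_d^2$ for every tilt $\psi$ of $d$, then
$$\mathcal E_d(w)/R\le128\,\Gamma+1152\,I(d).$$

*Proof.* Let $\tilde w$ differ from $w$ by a constant, with $\|\tilde w\|_\infty\le6R$. The identity $(y-x)^2=y^2-x^2-2x(y-x)$ gives
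$$\mathcal E_d(w)=b_d(\tilde w^2)-2\langle d,\tilde wBw\rangle.$$
Also $\mathcal E_d(\tilde w^2)\le144R^2\mathcal E_d(w)$. So (B.1) with $t=288R$ gives $b_d(\tilde w^2)\le288R\,I(d)+\mathcal E_d(w)/2$. Therefore
$$\mathcal E_d(w)\le576R\,I(d)-4\langle d,\tilde wBw\rangle.\tag{B.2}$$

For (a), take $w=v^*$ and $\tilde w=v^*-\max v^*\in[-2HL,0]$, and use $Bv^*\le2L$.

For (b), take $\tilde w=w-\langle d,w\rangle$ and the tilt $\psi=\tilde w/(16R)$. With probability $1/H$, the kernel $\tilde P$ draws $s'$ independently of $s$. Hence $\|\tilde w\|_d^2\le H\mathcal E_d(w)$, and so $2\beta\|\psi\|_d^2\le\mathcal E_d(w)/(128R)$. Now (B.2) gives
$$\mathcal E_d(w)/R\le576\,I(d)+64\,\Gamma+\mathcal E_d(w)/(2R).\qquad\blacksquare$$

**Lemma B.2.** There is an absolute constant $C_1$ such that, for every $d\in\Delta$,
$$F^*-F(d^{\pi_d})\le C_1\Phi(d)\qquad\text{and}\qquad\mu\,h^2(d,d^*)\le C_1\Phi(d).$$

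*Proof.* Put $\pi=\pi_d$ and $m=(d+d^\pi)/2$. Both $d$ and $d^\pi$ choose actions according to $\pi$. So there is a tilt $\psi_0$ of $m$ with $d^\pi=m(1+\psi_0)$ and $d=m(1-\psi_0)$. Let $x=\|\psi_0\|_m^2=\langle d^\pi,\psi_0\rangle$. Then
$$h^2(d,d^\pi)=\Big\langle m,\,2-2\sqrt{1-\psi_0^2}\Big\rangle\le2x.\tag{B.3}$$
By convexity, $I(m)\le I(d)/2$.

*Step 1. Bounding $x$.* Let $W$ be the value of $\pi$ for the reward $\beta\psi_0$, so that $\|W\|_\infty\le R$. By (2.1), $b_m(W)=\beta x$, and every tilt $\psi$ of $m$ satisfies
$$-\langle m,\psi BW\rangle=\beta\langle m,\psi\psi_0\rangle\le\beta x/8+2\beta\|\psi\|_m^2.$$
Lemma B.1(b) gives $\mathcal E_m(W)/R\le16\beta x+1152\,I(m)$. Then (B.1) with $t=32$ gives $\beta x\le68\,I(m)+\beta x/2$. Thus $\beta x\le68\,I(d)$.

*Step 2. Bounding $G(m)$.* Let $V$ be the value of $\pi$ for the reward $g(m)$. Put $w=v^*-V$, so that $\|w\|_\infty\le2R$. For every tilt $\psi$ of $m$,
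$$G(m)-\langle m,\psi Bw\rangle\ \le\ G(m(1+\psi))\ \le\ 2G(m)+\beta\|\psi\|_m^2+\delta.\tag{B.4}$$
The left inequality holds because $-g(m)-Bv^*$ is a subgradient of $G$ at $m$, and $\langle m\psi,g(m)+BV\rangle=0$ by (2.1). The right inequality follows from (3.3) and $G(m(1-\psi))\ge0$.

By (B.4) and Lemma B.1(b), $\mathcal E_m(w)/R\le128(G(m)+\delta)+1152\,I(m)$. Take $\psi=-\psi_0$ in the left inequality of (B.4). Since $m\psi_0=d^\pi-m$ and $b_{d^\pi}=0$, (B.1) with $t=256$ gives
$$G(m)\le G(d)+b_m(w)\le G(d)+261\,I(m)+\tfrac12(G(m)+\delta).$$
Hence $G(m)\lesssim\Phi(d)$.

*Step 3. Conclusion.* The right inequality of (B.4) with $\psi=\psi_0$ gives $F^*-F(d^\pi)=G(d^\pi)\lesssim\Phi(d)$. By (3.2), (B.3) and $\mu\le\beta$,
$$\mu h^2(d,d^*)\le4\beta x+2(G(d^\pi)+\delta)\lesssim\Phi(d).\qquad\blacksquare$$

## C Proof of Theorem 5.2

We first state the guarantee of a single stage. It is proved in Appendix C.1.

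**Lemma C.1.** Condition on the history before a stage with input $(p,z)$. There is a bounded random variable $Z$ such that, for all $u\in\Delta$ and $v\in\mathcal V$,
$$F(u)+b_u(z^+)-F(p^+)-b_{p^+}(v)\le\frac{2\,\mathrm{KL}(u\|d_1)}{n\eta}+4\theta\,\mathcal E_{p^+}(v-z)+8\eta\,\mathcal E_{p^+}(z)+Z.\tag{C.1}$$
Moreover $\mathbb EZ\le C_\kappa\delta$, where $C_\kappa$ depends only on $\kappa$.

Call $(p,z)$ *$\Psi$-accurate* if
$$\Phi(p)\le\Psi\qquad\text{and}\qquad\mathcal E_d(v^*-z)/R\le C_2(\Phi(d)+\Psi)\quad\text{for all }d\in\Delta.\tag{C.2}$$
The constant $C_2\ge1$ is fixed in Step 3 and depends only on $C_1$. The initial pair is $7R$-accurate, because $G\le4R$, $I\le2R$, $\delta\le R$ and $\mathcal E_d(v^*)\le4R^2$.

We show that on every sample path, a $\Psi$-accurate input gives a $\Psi^+$-accurate output, where
$$\Psi^+=\Psi/2+2\delta+2Z.$$

*Step 1. Bounding the right side of (C.1).* We use a standard comparison of KL and Hellinger distances (Birgé and Massart, 1998). For $0\le y\le e^\iota$,
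$$y\log y-y+1\le(9+4\iota)(\sqrt y-1)^2.$$
To see this, bound the left side by $(y-1)^2$ for $y\le4$ and by $y\iota$ for $y>4$. Since $u/d_1\le SA/\nu\le e^\iota$, we get $\mathrm{KL}(u\|d_1)\lesssim\iota\,h^2(u,d_1)$.

Lemma B.2 gives $\mu h^2(p,d^*)\le C_1\Psi$. Also $\mu h^2(p,d_1)\le2\nu\mu\le\delta\le\Psi$. By the choice of $n$,
$$\frac{2\,\mathrm{KL}(u\|d_1)}{n\eta}\lesssim\kappa\big(\mu h^2(u,d^*)+\Psi\big).$$

Take $v=v^*-w$ with $\|w\|_\infty\le R$, which lies in $\mathcal V$. By (C.2),
$$4\theta\,\mathcal E_{p^+}(v-z)\le\mathcal E_{p^+}(w)/R+8\kappa C_2(\Phi(p^+)+\Psi).$$
By Lemma B.1(a) and (C.2),
$$8\eta\,\mathcal E_{p^+}(z)\le16\eta\,\mathcal E_{p^+}(v^*)+16\eta\,\mathcal E_{p^+}(v^*-z)\lesssim\kappa C_2(\Phi(p^+)+\Psi).$$

*Step 2. Accuracy of $p^+$.* We have $-F(p^+)-b_{p^+}(v)=G(p^+)-F^*+b_{p^+}(w)$. Insert the bounds of Step 1 into (C.1) and maximize over $w$, which produces $I(p^+)$ on the left. Fix $\kappa$ small enough in terms of $C_2$. Then
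$$F(u)+b_u(z^+)-F^*+\Phi(p^+)\le\tfrac14\big(\mu h^2(u,d^*)+\Phi(p^+)+\Psi\big)+\delta+Z.$$
Consequently, for all $u\in\Delta$,
$$F(u)+b_u(z^+)-F^*+\tfrac12\Phi(p^+)\le\tfrac14\mu h^2(u,d^*)+\tfrac12\Psi^+.\tag{C.3}$$
Taking $u=d^*$ gives $0\le\Phi(p^+)\le\Psi^+$.

*Step 3. Accuracy of $z^+$.* Fix $d\in\Delta$ and put $w=v^*-z^+$, so that $\|w\|_\infty\le3R$. For a tilt $\psi$ of $d$, let $u=d(1+\psi)$ and $u'=d(1-\psi)$. Then
$$b_u(z^+)+b_{u'}(v^*)=2b_d(v^*)-b_d(w)-\langle d,\psi Bw\rangle.$$
Add (C.3) to the inequality $F(u')+b_{u'}(v^*)\le F^*$ of Lemma 5.1, and apply (3.3). This gives
$$-\langle d,\psi Bw\rangle\le b_d(w)+2G(d)+\delta+\beta\|\psi\|_d^2+\tfrac14\mu h^2(u,d^*)+\tfrac12\Psi^+.$$
Since $h^2(u,d)\le\|\psi\|_d^2$, Lemma B.2 gives $\frac14\mu h^2(u,d^*)\le\beta\|\psi\|_d^2+C_1\Phi(d)$. So Lemma B.1(b) applies with
$$\Gamma=b_d(w)+(2+C_1)\Phi(d)+\Psi^+.$$
By (B.1) with $t=256$, $128\,b_d(w)\le2^{15}I(d)+\mathcal E_d(w)/(2R)$. Absorbing the last term gives
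$$\mathcal E_d(w)/R\le C_2(\Phi(d)+\Psi^+),\qquad C_2:=2^{17}+256\,C_1.$$
Thus $(p^+,z^+)$ is $\Psi^+$-accurate.

*Step 4. Iterating.* Starting from $\Psi_0=7R$, the successive values satisfy $\mathbb E\Psi_{k+1}\le\frac12\mathbb E\Psi_k+2(1+C_\kappa)\delta$. After $K$ stages, $\mathbb E\Phi(p)\le\mathbb E\Psi_K\le(5+4C_\kappa)\delta$. $\blacksquare$

### C.1 Proof of Lemma C.1

*Step 1. The dual iterates.* Let $\bar x_t$ be the conditional mean of $x_t$ given everything before the $t$-th dual step. Then $\bar x_t=\eta(g_t+Bv_t)$, where $g_t$ is a supergradient of $F$ at $d_t$. Define the vectors
$$Q=\prod_{t\le n}(1-x_t)^{-1},\qquad Y=\prod_{t\le n}(1-x_t)e^{\bar x_t},$$
so that $\sum_t\bar x_t=\log Q+\log Y$. Apply the inequality $\langle u,f\rangle\le\mathrm{KL}(u\|d_1)+\log\langle d_1,e^f\rangle$ to both terms. For every $u\in\Delta$,
$$\sum_t\langle u,\bar x_t\rangle\le2\,\mathrm{KL}(u\|d_1)+\log\langle d_1,Q\rangle+\log\langle d_1,Y\rangle.$$

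Since $(1-x)e^x\le1$, each entry of $Y$ has expectation at most 1. By Jensen's inequality, $\mathbb E\log\langle d_1,Y\rangle\le0$. By the update rule and $|x_t|\le1/2$,
$$\log\langle d_1,Q\rangle=\sum_t\log\langle d_t,(1-x_t)^{-1}\rangle\le\sum_t\langle d_t,x_t+2x_t^2\rangle.$$
The conditional mean of $\langle d_t,x_t^2\rangle$ is at most $2\eta^2(L^2+\mathcal E_{d_t}(v_t))$. Concavity gives $\frac1n\sum_t\langle u-d_t,g_t\rangle\ge F(u)-F(p^+)$. Finally, $4\eta\,\mathcal E_{d_t}(v_t)\le\theta\,\mathcal E_{d_t}(v_t-z)+8\eta\,\mathcal E_{d_t}(z)$. Together these give
$$\mathbb E\max_u\Big\{F(u)+b_u(z^+)-F(p^+)-\frac{2\,\mathrm{KL}(u\|d_1)}{n\eta}\Big\}\le\mathbb E\big[\Xi+8\eta\,\mathcal E_{p^+}(z)\big]+4\eta L^2,\tag{C.4}$$
where $\Xi=\frac1n\sum_t\big[b_{d_t}(v_t)+\theta\,\mathcal E_{d_t}(v_t-z)\big]$.

*Step 2. The primal iterates.* Number the primal steps $j=1,\dots,N$, with $N=nM$. Let $y_j$ be the iterate before step $j$ and $\Sigma_j$ the matrix after it. Put
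$$\ell_j(v)=\langle\varphi_j,v\rangle+\theta\langle\varphi_j,v-z\rangle^2.$$
Conditioning before each draw and using convexity in $v$ gives $N\,\mathbb E\,\Xi\le\mathbb E\sum_j\ell_j(y_j)$.

On $\mathcal V$ we have $|\theta\langle\varphi_j,v-z\rangle|\le8\kappa\le1/2$. So $\nabla\ell_j(y_j)$ is $\varphi_j$ times a number in $[0,2]$. The optimality condition of the update and Young's inequality give, for $v\in\mathcal V$,
$$\langle\nabla\ell_j(y_j),y_j-v\rangle\le\theta\|y_j-v\|_{\Sigma_j}^2-\theta\|y_{j+1}-v\|_{\Sigma_j}^2+\theta^{-1}\varphi_j^\top\Sigma_j^{-1}\varphi_j.$$
Subtract $\theta\langle\varphi_j,y_j-v\rangle^2$ from both sides. The left side becomes $\ell_j(y_j)-\ell_j(v)$, and the first norm becomes the $\Sigma_{j-1}$ norm. The sum over $j$ therefore telescopes. Since $\varphi_j^\top\Sigma_j^{-1}\varphi_j\le\log(\det\Sigma_j/\det\Sigma_{j-1})$,
$$\sum_j\ell_j(y_j)\le\min_{v\in\mathcal V}\sum_j\ell_j(v)+16\theta R^2S+\frac S\theta\log(1+2N).\tag{C.5}$$

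*Step 3. From samples to means.* Define
$$U(v)=\sum_j[\ell_j(v)-\ell_j(z)]-N\big[b_{p^+}(v-z)+4\theta\,\mathcal E_{p^+}(v-z)\big].$$
For $|X|\le1/2$ we have $e^{X+X^2}\le1+X+4X^2$. Apply this conditionally to $X=\theta\langle\varphi_j,v-z\rangle$. The sampling distributions of the $N$ steps sum to $Np^+$, so $\mathbb Ee^{\theta U(v)}\le1$ for each fixed $v\in\mathcal V$.

The function $U$ is $14N$-Lipschitz on $\mathcal V$ in the sup norm. A grid of spacing $R/N$ has $(4N+1)^S$ points. Hence
$$\mathbb E\max_{\mathcal V}U\le\frac S\theta\log(4N+1)+14R.$$
Also $\mathbb E\sum_j\ell_j(z)=N\,\mathbb E\,b_{p^+}(z)$. Combining these facts with (C.5) and $R\le1/\theta$,
$$\mathbb E\,\Xi\le\mathbb E\min_{v\in\mathcal V}\big\{b_{p^+}(v)+4\theta\,\mathcal E_{p^+}(v-z)\big\}+O\Big(\frac{S\log(4N+1)}{\theta N}\Big).\tag{C.6}$$
The last term decreases in $N$, and $N\ge N_0:=S\iota/(\theta\delta)$. By (3.4), $\log(4N_0+1)\lesssim\iota+\log(1/\kappa)$. So that term is $O(\delta\log(1/\kappa))$.

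Let $Z$ be the smallest number for which (C.1) holds for all $u$ and $v$. By (C.4), (C.6) and $4\eta L^2\le\delta$, we have $\mathbb EZ\le C_\kappa\delta$. $\blacksquare$

## D Proofs of Theorem 5.3 and Its Corollaries

**Theorem 5.3.** Theorem 5.2 and Lemma B.2 give $\mathbb E[F^*-F(d^{\hat\pi})]\le C_\star\delta$ for an absolute $C_\star\ge1$. Multiplying by $H$ gives the error bound. The number of transitions is at most
$$Kn(SA+M)\le K\Big(n(SA+1)+\frac{S\iota}{\theta\delta}\Big).$$
Here $K=O(\iota)$, $n=O(\iota HL^2/(\mu\delta))$ and $1/\theta=O(H\beta)$, which gives (5.1). The last claim follows from Example 3.1. $\blacksquare$

**Corollary 5.4.** It suffices to verify (3.2) with $\mu=A\delta\le L$. In case 1, $A\delta\le\min\{\mu_0,L\}$.

In case 2, (3.2) is immediate when $h^2(d,d^*)\le1/A$. On the compact set $\{d\in\Lambda:h^2(d,d^*)\ge1/A\}$, continuity and uniqueness give $F^*-F\ge g_0$ for some $g_0>0$. So (3.2) holds once $2A\delta\le g_0$. $\blacksquare$

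**Corollary 5.5.** Write the objective as $F=F_0-\tau\,\mathrm{KL}(\cdot\|q)$, where $F_0$ is concave and $L_0$-Lipschitz. Suppose $m(1\pm\psi)\in\Delta$, where $|\psi|\le1$ and $\psi$ may also depend on the action. The corresponding second difference of $\mathrm{KL}(\cdot\|q)$ equals
$$\big\langle m,\,(1+\psi)\log(1+\psi)+(1-\psi)\log(1-\psi)\big\rangle\in\big[\|\psi\|_m^2,\ 2\|\psi\|_m^2\big].$$
So $F$ satisfies (3.3) with tolerance $\delta/2$ and $\beta=2\tau+2L_0^2/\delta$. If $\rho=0$, it does so with $\beta=2\tau$. For $d\in\Lambda$, take $m=(d+d^*)/2$. As in (B.3),
$$F^*-F(d)\ge2F(m)-F(d)-F(d^*)\ge\tfrac\tau2h^2(d,d^*).$$

We now make the gradient bounded. Let $\delta=\epsilon/(2C_\star H)\le\tau$ and $\zeta=(\delta/(16\tau SA))^2$. Form $\tilde F$ by replacing each $x\log x$ in the KL term by $(x+\zeta)\log(x+\zeta)$. On $[0,1]$ this changes each term by at most $2\sqrt\zeta$, so $|\tilde F-F|\le\delta/8$. The new problem satisfies Assumption 3.1 with
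$$L=L_0+\tau\big(2+\log(1/(\zeta\min q))\big).$$
It satisfies (3.3) with the same $\beta$ and tolerance $\delta$. If $\tilde d$ maximizes $\tilde F$ on $\Lambda$, then for $d\in\Lambda$,
$$\tfrac\tau4h^2(d,\tilde d)\le(F^*-F(d))+(F^*-F(\tilde d))\le\tilde F(\tilde d)-\tilde F(d)+\delta/2.$$
Apply Theorem 5.3 to $\tilde F$ at accuracy $\epsilon/2$, with $\mu=\tau/4$ and $\beta$ clipped to (3.4). Returning to $F$ costs at most $H\delta/4\le\epsilon/2$. This gives the stated sample bounds.

If $\rho=0$, then $F$ equals $-\tau\,\mathrm{KL}(\cdot\|q')$ plus a constant, where $q'\propto qe^{r/\tau}$. The minimizer $d^*$ of $\mathrm{KL}(\cdot\|q')$ on the convex set $\Lambda$ satisfies
$$\mathrm{KL}(d\|q')\ge\mathrm{KL}(d\|d^*)+\mathrm{KL}(d^*\|q')\qquad\text{for all }d\in\Lambda$$
(Csiszár, 1975). Hence $c'\,\mathrm{KL}(d^{\hat\pi}\|d^*)\le\max_\pi J(\pi)-J(\hat\pi)$. $\blacksquare$

## E Proof of Theorem 5.6

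In this section $\delta=\epsilon/H$ denotes the target error for $F$, and (3.2)–(3.3) are verified with zero tolerance. We build one family of instances for each term of the bound. A large absolute constant $C$ is chosen first, and $c_0$ is then chosen small.

*Step 1. The MDP.* There are $k=S/3$ blocks, and $\xi$ is uniform. Block $j$ has a decision state $o_j$ and two absorbing states $+_j$ and $-_j$. For parameters $|t_{ja}|\le3/4$, let
$$P(o_j|o_j,a)=\gamma,\qquad P(\pm_j|o_j,a)=(1-\gamma)(1\pm t_{ja})/2.$$
With $y_j=\sum_a\pi(a|o_j)t_{ja}$, the flow equations give
$$d^\pi(o_j)=\frac{a_0}k,\qquad d^\pi(\pm_j)=\frac{a_1\pm a_2y_j}k,$$
where $a_0=\frac1{3(1+\gamma)}\in[\frac16,\frac29]$, $a_2=\frac{\gamma a_0}2\in[\frac1{18},\frac1{12}]$ and $a_1=\frac13+a_2$.

*Step 2. The objective.* Let $q(o_j,a)=a_0/(kA)$ and $q(\pm_j,a)=a_1/(kA)$. Put
$$\chi(x)=\frac{(x-1)^2}{x+1},\qquad D(d)=\langle q,\chi(d/q)\rangle,\qquad F=F_0-\tau D,\qquad\tau=5\mu,\quad\ell=L/8.$$
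In both families $F_0$ is concave, depends only on state marginals, and has supergradients bounded by $2\ell$. Since $|\chi'|\le3$, the supergradients of $F$ are bounded by $2\ell+3\tau\le L/2\le L-1$. So $F$ has the form (3.1) with $r=0$ and $1+c\sigma\le L$.

Direct calculation gives
$$\chi(x)-\chi(y)-\chi'(y)(x-y)=\frac{4(x-y)^2}{(1+x)(1+y)^2}.\tag{E.1}$$
For $x=y(1\pm\psi)$, this is at most $y\psi^2$. So $-\tau D$ is $2\tau$-smooth.

For $y\in[\frac12,2]$, (E.1) is at least $\frac29(\sqrt x-\sqrt y)^2$. By first-order optimality, $d^*$ maximizes $F_0-\tau\langle\nabla D(d^*),\cdot\rangle$ on $\Lambda$. Hence $F$ has $\mu$-growth whenever $d^*/q\in[\frac12,2]$ entrywise.

In each block, $t_{ja}$ will take two values, each on half of the actions. By Jensen's inequality, the optimal policy is uniform at $\pm_j$. At $o_j$ it gives probability $(1+\zeta_j)/A$ to each action with the larger value and $(1-\zeta_j)/A$ to each other action. For a policy of this form, block $j$ contributes
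$$\frac1k\big[a_0\bar\chi(\zeta_j)+2a_1\bar\chi(a_2y_j/a_1)\big],\qquad\bar\chi(\zeta)=\frac{2\zeta^2}{4-\zeta^2},\tag{E.2}$$
to $D$. On $[0,1]$ we have $\zeta\le\bar\chi'(\zeta)\le2\zeta$. To establish $\mu$-growth, it suffices to check that $|\zeta_j|\le1/2$ at the optimum.

*Step 3. Testing.* We use Assouad's method (Tsybakov, 2009). Each family is indexed by $\omega\in\{\pm1\}^{N_b}$, and $F$ does not depend on $\omega$. Each $t_{ja}$ depends on one bit and changes by $2\alpha$ when that bit is flipped.

A query at $(o_j,a)$ contributes at most $10\alpha^2/H$ to the KL divergence for that flip, and nothing for other flips. By the chain rule, the divergences between the transcript law under $\omega$ and under its $N_b$ neighbors sum to at most $10T\alpha^2/H$. Suppose that
$$T\le N_bH/(20\alpha^2).\tag{E.3}$$
By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is then at most $1/2$. So for uniform $\omega$, any estimator gets at least a quarter of the bits wrong in expectation.

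*Step 4. The growth term.* Take $N_b=kA/2$ and
$$t_{j,2i-1}=-t_{j,2i}=\omega_{ji}\alpha,\qquad F_0(d)=\ell\sum_jd(+_j),\qquad\alpha^2=C\mu\delta/L^2.$$
For small $c_0$ we have $\alpha\le1/4$, $\ell\alpha\le\tau$ and $2\tau\le\beta$. In particular, $F$ is $\beta$-smooth.

Here $y_j=\alpha\zeta_j$. For $\zeta_j\in[0,1]$, the derivative of the bracket in (E.2) lies between $\zeta_j/6$ and $\zeta_j$. So the optimal value $\zeta^*$, which is common to all blocks, satisfies
$$\frac{\ell\alpha}{18\tau}\le\zeta^*\le\frac{\ell\alpha}{2\tau}\le\frac12.$$
Thus $F$ has $\mu$-growth.

Estimate $\omega_{ji}$ by the sign of $\hat\pi(2i-1|o_j)-\hat\pi(2i|o_j)$. Each wrong bit contributes at least
$$\frac{a_0}{2kA}\Big(\sqrt{1+\zeta^*}-\sqrt{1-\zeta^*}\Big)^2\ge\frac{a_0(\zeta^*)^2}{2kA}$$
to $h^2(d^{\hat\pi},d^*)$. Under (E.3), the average expected error is therefore $\gtrsim\mu(\zeta^*)^2\gtrsim C\delta$. This exceeds $\delta$ for large $C$. So (E.3) fails, and $T=\Omega(SAHL^2/(\mu\delta))$.

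*Step 5. The smoothness term.* Take $N_b=k$, $\beta'=\beta/8\ge\ell$, and
$$t_{ja}=\omega_j\alpha+\frac{(-1)^a}{2},\qquad\alpha^2=\frac{C\delta}{\beta}.$$
For small $c_0$ we have $\alpha\le1/4$ and $\beta'\alpha\le\ell$. Let $F_0=-\sum_j\Theta_j$, where
$$\Theta_j(d)=\max_{|x|\le\ell}\big\{d(+_j)f_+(x)+d(-_j)f_-(x)\big\},\qquad f_\pm(x)=\pm x-x^2/\beta'.$$
On $[-\ell,\ell]$ we have $|f_\pm|\le2\ell$ and $|f_\pm'|\le3$.

To check smoothness, let $x+e$ and $x-e$ attain the maximum at $d(1+\psi)$ and $d(1-\psi)$ respectively. Using $x$ as a candidate at $d$, the second difference of $\Theta_j$ is at most
$$\sum_{s\in\{+_j,-_j\}}d(s)\Big(6|e\,\psi(s)|-\frac{2e^2}{\beta'}\Big)\le\frac92\beta'\sum_{s\in\{+_j,-_j\}}d(s)\psi(s)^2.$$
Since $\frac92\beta'+2\tau\le\beta$, the objective is $\beta$-smooth.

For any policy put $\zeta_j=\sum_a(-1)^a\pi(a|o_j)$, so that $y_j=\omega_j\alpha+\zeta_j/2$. Then
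$$k\,\Theta_j(d^\pi)=\max_{|x|\le\ell}\big\{2a_2y_jx-2a_1x^2/\beta'\big\}.$$
This is an even convex function of $y_j$. It vanishes at $0$ and is $\gtrsim\beta\alpha^2$ when $|y_j|\ge\alpha$.

The cost $-F$ is a sum of nonnegative block costs that can be minimized separately. By (E.2), each is the sum of an even convex function of $\zeta_j$ and an even convex function of $y_j$. So the optimal $\zeta_j$ lies between $0$ and $-2\omega_j\alpha$, which gives $\mu$-growth. The choice $\zeta_j=-2\omega_j\alpha$ shows that the optimal block cost is at most $\tau\alpha^2/k$.

Estimate $\omega_j$ by minus the sign of $\zeta_j$ under $\hat\pi$. A wrong bit forces $|y_j|\ge\alpha$. Since $\tau\le5c_0\beta$, the excess cost of that block is $\gtrsim\beta\alpha^2/k$. Under (E.3), the average expected error is $\gtrsim C\delta$, which again exceeds $\delta$ for large $C$. Hence $T=\Omega(SH\beta/\delta)$.

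The larger of the two bounds is at least their average. Substituting $\delta=\epsilon/H$ and decreasing $c_0$ if necessary proves the theorem. $\blacksquare$
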